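# Offline Reinforcement Learning from Non-Exploratory Data Without Density-Ratio Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

A realizable optimal value function $Q^*$ suffices for offline reinforcement learning (RL) when the data explore every action in a strong sense. When the data cover only the optimal policy, existing realizability-based guarantees need a second realizable function, usually that policy's density ratio. We replace this assumption by a much weaker one: some available weighting of the data is *closed* under the optimal policy. Given an action gap $\Delta$, which need not be known, closure yields a near-optimal policy from polynomially many samples. The exact density ratio is closed, and so are ratios with small multiplicative errors. So is the constant weight, if the data satisfy pushforward coverage for the optimal policy only. In that case no weight class is needed, and $\tilde O(1/(\varepsilon\Delta^2))$ samples suffice, which is optimal in $\varepsilon$ and $\Delta$. To our knowledge, this is the first guarantee for learning a near-optimal policy from non-exploratory transitions with a general function class whose only required property is that it contains $Q^*$. We also show that the quantitative threshold in the closure condition is sharp.

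## 1 Introduction and Related Works

Offline RL asks for a good policy from a fixed dataset. Its theory has aimed at two assumptions. The function class should only need to contain the optimal value function $Q^*$, with no Bellman completeness. The data should only need to cover an optimal policy $\pi^*$. If coverage means bounded density ratios, these two assumptions do not suffice (Foster et al., 2022), so something must be added.

Two routes are known. Xie and Jiang (2021) keep $Q^*$-realizability as the only function assumption and strengthen coverage. Their algorithm, BVFT, needs *pushforward* coverage: every action is logged at every state, and the data dominate the next-state distribution of every state-action pair. Chen and Jiang (2022) keep single-policy coverage and add a second class that contains the density ratio $w^*$ of $\pi^*$. They show that an action gap then turns pessimism into imitation of $\pi^*$.

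Other work on partial coverage also needs more than $Q^*$. Zhan et al. (2022), Ozdaglar et al. (2023), Uehara et al. (2023) and Mao (2023) all assume a realizable density ratio or Lagrange multiplier. The most general framework we know, that of Liu, Snyder and Wei (2026), removes the need to know the gap. It controls estimation error through weight realizability, Bellman completeness, or low Bellman rank with a special sampling scheme.

Realizing $w^*$ is demanding, because this function depends on the dynamics, the optimal policy and the logging distribution together. The existing guarantees are also sensitive to it: in Chen and Jiang's bound, its approximation error is multiplied by $H^2/\Delta$ and persists with infinite data. We therefore ask which property of $w^*$ is really needed, and when the weight class can be dropped.

Our answer is a one-step condition that we call *closure*. Informally, following $\pi^*$ from the weighted data does not lead to places where the weighted data are much thinner. Theorem 2 shows that any closed weight covering $\pi^*$ can replace $w^*$. Its main consequences are these.

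- **No weight class.** Pushforward coverage is needed only for the optimal policy. Other actions, and the states they lead to, may be missing from the data altogether.
- **Inexact weights.** A multiplicative error of $1+2/H$ in $w^*$ leaves no error floor. Larger errors are harmless when the optimal policy mixes.
- **A sharp threshold.** Closure has a per-step growth factor $\lambda$. For $\lambda>1$, the minimax sample complexity is $\lambda^{2H}$ up to polynomial factors.

| Result | Realizable functions | Coverage | Samples |
|---|---|---|---|
| Xie and Jiang (2021) | $Q^*$ | pushforward, all actions | $\varepsilon^{-4}$ |
| Chen and Jiang (2022) | $Q^*$ and $w^*$ | $\pi^*$ only | $\varepsilon^{-2}\Delta^{-2}$ |
| Theorem 2 | $Q^*$ and any closed weight | $\pi^*$ only | $\varepsilon^{-2}\Delta^{-2}$ |
| Theorems 5 and 6 | $Q^*$ | pushforward, $\pi^*$ only | $\varepsilon^{-1}\Delta^{-2}$, optimal |

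For evaluating a *given* policy, tournaments that need coverage of that policy alone are known (Jia et al., 2024; P. Liu et al., 2025; van der Laan et al., 2026). Our difficulty is that the covered policy is unknown. A wrong candidate can fit the data and still assign a high value to an uncovered action. Chen and Jiang remove such candidates by pessimism at the initial state, but this fails without $w^*$ (Section 4.2). We instead pool all surviving candidates pessimistically at every state.

**Paper Organization.** Sections 2 and 3 give the setting and the algorithm, and Section 4 the main guarantees. Section 5 treats misspecification. Section 6 obtains the optimal rate with no weight class, and Section 7 compares our results with the closest work. Complete proofs are in the appendices.

## 2 Preliminaries

**Markov Decision Processes (MDPs).** The horizon is $H$, and $[H]=\{0,\dots,H-1\}$. The state space has finite but arbitrarily large layers $\mathcal X_h$, with $\mathcal X_0=\{x_0\}$. Each state has a finite action set. Transitions follow $P_h(\cdot\mid x,a)$, and rewards are possibly random and lie in $[0,1]$. A policy $\pi$ has expected return $v^\pi$ and state distribution $d_h^\pi$ at layer $h$.

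For $f=(f_0,\dots,f_{H-1})$ and $x\in\mathcal X_h$, let $V_f(x)=\max_a f_h(x,a)$, and let $\pi_f(x)$ be the maximizer under a fixed tie-breaking rule. Values at layer $H$ are zero. The Bellman operator is $(\mathcal T_hf_{h+1})(x,a)=\mathbb E[r+V_f(x')\mid x,a]$, and $Q^*$ is its fixed point. We write $\pi^*=\pi_{Q^*}$, $V^*=V_{Q^*}$, $d^*=d^{\pi^*}$ and $v^*=v^{\pi^*}$. The gap of $f$ is
$$\mathrm{gap}(f;x)=\min_{a\ne\pi_f(x)}\big(V_f(x)-f_h(x,a)\big),\qquad \mathrm{gap}(f)=\min_x\mathrm{gap}(f;x).$$
States with one action have infinite gap.

**Offline RL.** For each $h$, the dataset $\mathcal D$ contains $n$ i.i.d. tuples $(x,a,r,x')$ with $(x,a)\sim\mu_h$, where $\mu_h$ is unknown. We write $\hat{\mathbb E}_h$ for the average over these tuples and $\mu_h(x)$ for the state marginal. Algorithm 1 also uses the states of an independent copy $\mathcal D'$, obtained by splitting the data. Our upper bounds allow dependence across layers, so they apply to trajectories. Our lower bounds take the layers to be independent. The density ratio of $\pi^*$ is $w_h^*(x,a)=d_h^*(x)\mathbf 1\{a=\pi^*(x)\}/\mu_h(x,a)$.

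**Function Approximation.** The learner has a finite value class $\mathcal F$ and a finite class $\mathcal W$ of weights $w=(w_0,\dots,w_{H-1})$ on state-action pairs. The choice $\mathcal W=\{1\}$ means that there is no weight class. For a failure probability $\delta\in(0,1)$ and a bound $B\ge1$ on the weights, put
$$\iota=\log\frac{16|\mathcal F|^2|\mathcal W|Hn}{\delta},\qquad \varepsilon_n=H\sqrt{\iota/n},\qquad \alpha=2\sqrt B\,\varepsilon_n .$$

## 3 Algorithm

Algorithm 1 first removes candidates that underestimate the value of a rival's greedy action. It then combines the survivors into a policy. It takes no gap parameter.

> **Algorithm 1: Pessimistic Pooling**
>
> **Input:** $\mathcal F,\mathcal W,\mathcal D,\mathcal D'$, parameters $\alpha,\tau>0$, and a tolerance $\zeta\in[0,H]$, which is zero except in Section 5.
>
> **Step 1 (tests).** For $f,g\in\mathcal F$, $w\in\mathcal W$, $h\in[H]$ and $t\in\{0,\alpha,2\alpha,\dots\}\cap[0,H]$, let
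> $$u(x,a)=\mathbf 1\{a=\pi_g(x)\}\,\big(g_h(x,a)-f_h(x,a)-t\big)_+,$$
> $$\hat L=\hat{\mathbb E}_h\big[w_h\,u\cdot(f_h(x,a)-r-V_f(x')+\zeta)\big],\qquad \hat N=\hat{\mathbb E}_h[w_h\,u^2].$$
> Let $\mathcal G$ be the set of $f$ with $\hat L\ge-2\alpha\sqrt{\hat N}-4\alpha^2$ for all $(g,w,h,t)$. If there is none, let $\mathcal G=\mathcal F$.
>
> **Step 2 (pooling).** For a distribution $p$ on $\mathcal G$ and $x\in\mathcal X_h$, let $m_p(x,a)$ be the unique solution $m$ of
> $$\sum_{f\in\mathcal G}p(f)\,\big(m-f_h(x,a)\big)_+=\tau.\tag{1}$$
> Let $a_p(x)=\arg\max_a m_p(x,a)$ and $\ell_p(f;x)=\big(m_p(x,a_p(x))-f_h(x,a_p(x))\big)_+$.
>
> For each $h$, start from the uniform distribution $p_{h,1}$. With $x^{(1)},\dots,x^{(n)}$ the layer-$h$ states of $\mathcal D'$, update
> $$p_{h,i+1}(f)\ \propto\ p_{h,i}(f)\Big(1+\frac{\ell_{p_{h,i}}(f;x^{(i)})}{2H}\Big).$$
>
> **Output:** the policy $\hat\pi$ that, at $x\in\mathcal X_h$, draws $i$ uniformly from $\{1,\dots,n\}$ and plays $a_{p_{h,i}}(x)$.

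**One-Sided Tests.** Building discriminators from pairs of candidates is the idea of BVFT. Differences of candidates are used by P. Liu et al. (2025) and van der Laan et al. (2026). We restrict the difference to the rival's greedy action and truncate it at level $t$. When the rival is $Q^*$, the test involves only transitions under optimal actions. It will show that survivors rarely underestimate $Q^*(x,\pi^*(x))$. It says nothing about their values at other actions.

**Pooling.** Suppose that $Q^*\in\mathcal G$ and that no survivor ever underestimated the optimal action. Then the greedy policy of $\min_{f\in\mathcal G}f$ would be optimal. However, each survivor may err on its own small set of states, and exponentially many such sets can cover everything.

Equation (1) replaces the minimum by a value that overstates a random candidate by exactly $\tau$ in expectation. This is a shortfall risk measure (Föllmer and Schied, 2002), and a softened form of the ensemble minimum used in practice (An et al., 2021). The update, which is the Prod rule of Cesa-Bianchi et al. (2007), moves weight to candidates that are being overstated. As a result no survivor, and in particular not $Q^*$, is overstated by much on average.

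## 4 Main Guarantees

Section 4.1 gives a guarantee that needs no gap. Section 4.2 shows why initial-state pessimism cannot replace pooling. Section 4.3 gives the main theorem, and Section 4.4 shows that its dependence on the growth factor is sharp.

### 4.1 Choosing Near-Optimal Actions on the Data

**Assumption 1 (Realizability of $\mathcal F$).** $Q^*\in\mathcal F$.

**Assumption 2 (Boundedness).** $0\le f_h\le H-h$ and $0\le w_h\le B$ for all $f\in\mathcal F$, $w\in\mathcal W$ and $h\in[H]$.

**Definition 1 (Closure).** For a deterministic policy $\pi$ and a weight $w$, let
$$\nu_h(x)=w_h(x,\pi(x))\,\mu_h(x,\pi(x)),\qquad \|\phi\|_h^2=\sum_x\nu_h(x)\phi(x)^2,$$
and let $(K_h\phi)(x)=\mathbb E[\phi(x')\mid x,\pi(x)]$. For $\kappa,\lambda\ge0$, the weight $w$ is *$(\kappa,\lambda)$-closed for $\pi$* if
$$\big\|\big(K_h\phi-\kappa\|\phi\|_{h+1}\big)_+\big\|_h\le\lambda\|\phi\|_{h+1}\qquad\text{for all }h\le H-2\text{ and }\phi\ge0.\tag{2}$$

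In words, an error of size one at layer $h+1$ backs up to a constant $\kappa$ plus an error of size at most $\lambda$. Constants only add up across layers, so $\kappa$ may be large. Only $\lambda$ compounds. The left side of (2) resembles the tail norm of a Markov operator (Wang, 2014).

**Assumption 3 (A closed weight).** Some $w\in\mathcal W$ is $(\kappa,\lambda)$-closed for $\pi^*$ and satisfies $d_h^*\le C\nu_h$ for all $h$.

This assumption involves only $\pi^*$, and enlarging $\mathcal W$ preserves it. The learner does not know which $w$ it refers to. Throughout, $\Lambda$ is any number with $\Lambda\ge1+\lambda+\dots+\lambda^{H-1}$.

**Proposition 1 (Sufficient conditions).** Assumption 3 holds in each of the following cases.

**(a) Exact ratio.** If $w^*\in\mathcal W$, it holds with $(\kappa,\lambda,C)=(0,1,1)$.

**(b) Inexact ratio.** Let $\rho\le1$ satisfy $\mathrm{Var}_{d^*_h}(K_h\phi)\le\rho^2\,\mathrm{Var}_{d^*_{h+1}}(\phi)$ for all $h$ and $\phi$; the value $\rho=1$ always qualifies. If $w^*\le w\le Mw^*$ for some $w\in\mathcal W$, it holds with $(\kappa,\lambda,C)=(1,\rho\sqrt M,1)$.

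**(c) No weights.** Suppose the data have *$\pi^*$-pushforward coverage*: $\mu_0(x_0,\pi^*(x_0))\ge1/C$, and
$$P_h(x'\mid x,\pi^*(x))\le C\,\mu_{h+1}(x',\pi^*(x'))\quad\text{whenever }\mu_h(x,\pi^*(x))>0.\tag{3}$$
Then it holds with $w\equiv1$, $\kappa=\sqrt C$ and $\lambda=0$.

The choice $\Lambda=3H$ is valid in (a) and (c), and in (b) whenever $M\le\max\{1+2/H,\rho^{-2}\}$.

Case (c) follows from ordinary single-policy concentrability, $w^*\le C_0$, whenever the optimal dynamics satisfy $P_h(x'\mid x,\pi^*(x))\le C_1\,d^*_{h+1}(x')$ for all $x,x'$. One then has $C=C_0C_1$. For these MDPs, the realizability of $w^*$ can simply be deleted from Chen and Jiang's assumptions.

**Theorem 1 (Near-optimal actions, with no gap).** Suppose Assumptions 1–3 hold, and run Algorithm 1 with $\tau=3\Lambda\varepsilon_n$. Let $\sigma=H(6\kappa\Lambda+1)\alpha$. With probability at least $1-\delta$, for every $h$,
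$$\sum_x\nu_h(x)\,\mathbb E_{a\sim\hat\pi(\cdot\mid x)}\big(V^*(x)-Q_h^*(x,a)-\sigma\big)_+\le26B\Lambda\varepsilon_n.$$

Suppose in addition that $d_h^\pi\le C'\nu_h$ for every policy $\pi$. The performance difference lemma then gives $v^*-v^{\hat\pi}\le H\sigma+26HC'B\Lambda\varepsilon_n$. BVFT's coverage condition implies both this condition and (3), with $w\equiv1$. Theorem 1 therefore also covers the finite-horizon form of Xie and Jiang's setting.

**Proof sketch.** For a survivor $f$, let $e_h=V^*-f_h(\cdot,\pi^*)$, and let $U_h=\|(e_h-t_h)_+\|_h$ for levels $t_h$ that increase as $h$ decreases. The test against $Q^*$, combined with closure, gives $U_h\le\lambda U_{h+1}+6\alpha$. The increase in level absorbs the $\kappa$ term, as in De Giorgi's truncation argument. Hence $U_h\le U:=6\Lambda\alpha$.

On average, the pooled value of the chosen action is then at least $V^*-\sigma-U^2/(4\tau)$. By the multiplicative update, it exceeds the true value of that action by $O(B\tau)$ on average. Our choice of $\tau$ balances the two terms.

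### 4.2 Algorithm-Specific Counterexample

Chen and Jiang's algorithm, PABC, minimizes $V_f(x_0)$ over candidates with a large gap and small average Bellman errors. Giving it pairwise discriminators does not make it work under (3).

Let $H\ge3$, and give each layer $h\ge1$ three states $y_h,y'_h,o_h$. The transitions are $x_0\to y_1$, $y_h\to y_{h+1}$, and $y_h',o_h\to o_{h+1}$. Only the last layer has rewards or choices. There, $y_{H-1}$ and $y'_{H-1}$ offer action L with reward $1/2$ and action R with reward $0$, while $o_{H-1}$ pays $1/2$. The data are uniform on the three states and never contain R. Thus (3) holds with $C=3$, and $\mathrm{gap}(Q^*)=1/2$.

Let $\mathcal F=\{Q^*,f\}$, where $f$ agrees with $Q^*$ except that
$$f_{H-1}(\cdot,\mathrm R)=1,\qquad f_h(y_h)=f_h(y_h')=\tfrac12+2^{h-H}\quad(1\le h\le H-2),\qquad f_0(x_0)=\tfrac12-2^{-H}.$$
On the data, the Bellman errors of $f$ at $y_h$ and $y_h'$ are opposite. They cancel under every discriminator built from the candidates' values, since those values coincide at the two states. The only remaining error is at $x_0$, and it has size $3\cdot2^{-H}$.

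The function $f$ has gap $1/2$ and a lower initial value than $Q^*$. Even with exact expectations, PABC therefore selects $f$ unless its threshold is exponentially small. The policy $\pi_f$ earns $0$, whereas $v^*=1/2$.

### 4.3 Learning a Near-Optimal Policy

**Assumption 4 (Gap of $Q^*$).** $\mathrm{gap}(Q^*)\ge\Delta$ for some $\Delta\in(0,H]$.

**Theorem 2 (Sample complexity under closure).** Suppose Assumptions 1–4 hold and
$$n\ \ge\ \max\left\{\frac{52^2\,C^2B^2\Lambda^2H^6\,\iota}{\varepsilon^2\Delta^2},\ \ \frac{64B(6\kappa\Lambda+1)^2H^4\,\iota}{\Delta^2}\right\}.\tag{4}$$
Then, with probability at least $1-\delta$, Algorithm 1 with $\tau=3\Lambda\varepsilon_n$ satisfies $v^{\hat\pi}\ge v^*-\varepsilon$.

The gap converts Theorem 1 into a bound on the probability of deviating from $\pi^*$ along its own trajectories. This use of the gap is due to Chen and Jiang. A uniform gap is not essential. Under Assumptions 1–3, the proof gives, simultaneously for all $\gamma\ge2\sigma$,
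$$v^*-v^{\hat\pi}\le H\sum_h d_h^*\big(\{x:\mathrm{gap}(Q^*;x)<\gamma\}\big)+\frac{52CB\Lambda H^2\varepsilon_n}{\gamma}.\tag{5}$$

### 4.4 Sharpness of the Closure Condition

For $\lambda>1$ we may take $\Lambda=H\lambda^{H-1}$, so (4) grows as $\lambda^{2H}$. No algorithm avoids this growth.

**Theorem 3 (Lower bound in the growth factor).** Let $\lambda>1$, $H\ge3$ and $n\le\lambda^{2(H-3)}/2$. There is a family of instances with a common class $\mathcal F$ of size two and $\mathcal W=\{1\}$ such that:

1. every instance satisfies Assumptions 1–4 with $\kappa=\sqrt8$, $C=8$, $\Delta=1/8$ and the given $\lambda$;
2. every learner with $n$ tuples per layer has expected suboptimality at least $1/32$ on some instance.

With the other parameters fixed at these values and a small constant accuracy, the minimax sample complexity is thus polynomial in $H$ exactly when $\lambda\le1+O(\log H/H)$. The construction adds a geometric tail to the planted-subset instance of Foster et al. (2022).

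## 5 Robustness to Misspecification

Proposition 1(b) already handles errors in the weights. We now allow errors in the value class as well.

**Theorem 4 (Robust version of Theorem 2).** Let Assumption 2 hold, and suppose that some $q\in\mathcal F$ satisfies
$$|q_h-\mathcal T_hq_{h+1}|\le\zeta\quad\text{on the support of }\mu_h,\text{ for all }h.\tag{6}$$
Suppose that Assumption 3 holds with $\pi_q$ in place of $\pi^*$, that $\mathrm{gap}(q)\ge\Delta\ge8H\zeta$ with $\Delta\in(0,H]$, and that $n$ satisfies (4). Then, with probability at least $1-\delta$, Algorithm 1 with tolerance $\zeta$ and $\tau=3\Lambda\varepsilon_n$ satisfies $v^{\hat\pi}\ge v^{\pi_q}-\varepsilon$.

**No Error Floor.** Suppose that $\|q-Q^*\|_\infty\le\xi\le\mathrm{gap}(Q^*)/(18H)$, with $\xi$ known. Then (6) holds with $\zeta=2\xi$. Moreover $\pi_q=\pi^*$, and $\mathrm{gap}(q)\ge\frac89\mathrm{gap}(Q^*)\ge8H\zeta$. The suboptimality therefore tends to zero even when both classes are misspecified.

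**When $\pi^*$ Is Not Covered.** Condition (6) concerns logged actions only. The theorem can therefore be applied to a function $q$ whose greedy policy is optimal only among the logged actions.

## 6 The Optimal Rate Without a Weight Class

Under (3), a different second step gives a faster rate and returns a single member of $\mathcal F$. It needs neither $C$ nor $\Delta$, so it can be used to select among trained Q-functions.

Let $e_{f,g}(x)=V_f(x)-g_h(x,\pi_f(x))$ be the amount by which $f$ exceeds $g$ at its own greedy action. We charge each disagreement to the candidate with the larger excess:
$$Z_h(f,g)=\{x\in\mathcal X_h:\ \pi_f(x)\ne\pi_g(x),\ e_{f,g}(x)\ge e_{g,f}(x)\}.$$
These sets play the role of Scheffé sets in density estimation (Devroye and Lugosi, 2001).

> **Algorithm 2: Disagreement Tournament**
>
> **Step 1.** Compute $\mathcal G$ as in Algorithm 1, with $\mathcal W=\{1\}$, $B=1$ and $\zeta=0$.
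>
> **Step 2.** Let $\hat z_0(f,g)=\mathbf 1\{x_0\in Z_0(f,g)\}$. For $h\ge1$, let
> $$\hat z_h(f,g)=\hat{\mathbb E}_{h-1}\big[\mathbf 1\{a=\pi_f(x),\ x'\in Z_h(f,g)\}\big].$$
>
> **Output:** $\pi_{\hat f}$, where $\hat f=\arg\min_{f\in\mathcal G}\max_{g\in\mathcal G}\sum_h\hat z_h(f,g)$.

**Theorem 5 (Learning from $Q^*$-realizability alone).** Suppose Assumptions 1, 2 and 4 hold, and the data have $\pi^*$-pushforward coverage with constant $C$. Let $\varepsilon\in(0,1]$ and
$$n\ge\frac{13824\,C^2H^4\,\iota}{\varepsilon\,\Delta^2}.$$
Then, with probability at least $1-\delta$, Algorithm 2 satisfies $v^{\pi_{\hat f}}\ge v^*-\varepsilon$.

**Theorem 6 (Lower bound in the gap and the accuracy).** Let $C\ge2$, $\Delta\in(0,1/4]$, $\varepsilon\in(0,1/8]$ and $n\le C/(640\varepsilon\Delta^2)$. There is a family of instances with $H=4$ and a common class $\mathcal F$ of size four, all satisfying the assumptions of Theorem 5 on the MDP, the class and the data distribution. Every learner with $n$ tuples per layer has expected suboptimality at least $\varepsilon$ on one of them.

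Theorem 5 is thus optimal in $\varepsilon$ and $\Delta$ up to logarithms, and its gap assumption cannot be dropped. Liu, Snyder and Wei (2026) prove a bound of order $1/(\varepsilon\Delta^2)$ on an instance that violates (3). Our instance modifies theirs so that (3) holds.

## 7 Discussion and Conclusion

The closest work is that of Chen and Jiang (2022). Relative to their main theorem, our results have three advantages.

1. The exact ratio $w^*$ is replaced by any closed covering weight, and under (3) by no weight at all.
2. Misspecification below explicit thresholds leaves no error floor.
3. Under (3), the dependence on the accuracy improves to the optimal $1/\varepsilon$.

Their analysis remains stronger in two respects.

1. When $w^*\in\mathcal W$, their sample bound is smaller than (4) by a factor of order $H^2$.
2. Their robust version permits signed weights, and so can extrapolate beyond the support of the data.

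Uehara et al. (2023) and Mao (2023) also require the data to cover continuations of $\pi^*$ from off-path states. They additionally require a particular multiplier determined by those continuations to be realizable. Closure is an inequality, so many weights can satisfy it.

Our results have limitations. Closure is not implied by single-policy concentrability, and adding data can destroy it for a fixed weight. Theorem 3 shows that concentrability cannot take its place. Both algorithms enumerate pairs of candidates, so they suit model selection better than training. The optimal dependence on $C$ and $H$ remains open, as does the $1/\varepsilon$ rate for general closed weights.

## References

- G. An, S. Moon, J.-H. Kim, H. O. Song. Uncertainty-based offline reinforcement learning with diversified Q-ensemble. NeurIPS, 2021.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
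- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- J. Chen, N. Jiang. Offline reinforcement learning under value and density-ratio realizability: The power of gaps. UAI, 2022. arXiv:2203.13935.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- H. Föllmer, A. Schied. Convex measures of risk and trading constraints. *Finance and Stochastics*, 2002.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022. arXiv:2111.10919.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. 2024. arXiv:2403.17091.
- H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. 2026. arXiv:2602.12107.
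- P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, N. Jiang. Model selection for off-policy evaluation: New algorithms and experimental protocol. 2025. arXiv:2502.08021.
- C. Mao. Offline reinforcement learning with additional covering distributions. 2023. arXiv:2305.12679.
- A. Ozdaglar, S. Pattathil, J. Zhang, K. Zhang. Offline reinforcement learning via linear-programming with error-bound induced constraints. 2023. arXiv:2212.13861.
- S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.
- M. Uehara, N. Kallus, J. D. Lee, W. Sun. Offline minimax soft-Q-learning under realizability and partial coverage. 2023. arXiv:2302.02392.
- L. van der Laan, V. Syrgkanis, N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. 2026. arXiv:2610.35748.
- F.-Y. Wang. Criteria of spectral gap for Markov operators. *Journal of Functional Analysis*, 2014.
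- T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021. arXiv:2008.04990.
- W. Zhan, B. Huang, A. Huang, N. Jiang, J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. COLT, 2022. arXiv:2202.04634.

## A Proof of Main Results

### A.1 Helper Lemmas

Throughout this subsection, Assumption 2 holds and $q\in\mathcal F$ satisfies (6). The realizable case is $q=Q^*$ and $\zeta=0$. We write $L$ and $N$ for the expectations of $\hat L$ and $\hat N$.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). For $n$ i.i.d. copies of a variable $X$ with $|X|\le b$, with probability at least $1-2e^{-\iota}$,
$$|\hat{\mathbb E}X-\mathbb EX|\le\sqrt{2\,\mathbb E[X^2]\,\iota/n}+b\iota/(3n).\tag{7}$$

**Lemma 1 (Concentration).** With probability at least $1-\delta/2$, we have $q\in\mathcal G$, and every $f\in\mathcal G$ satisfies $L\ge-4\alpha\sqrt N-7\alpha^2$ for all $(g,w,h,t)$.

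*Proof.* We have $0\le u\le H$ and $|f_h-r-V_f(x')+\zeta|\le2H$. So the summands of both $\hat L$ and $\hat N$ are bounded by $2BH^2$ and have second moment at most $4BH^2N$. There are at most $H/\alpha+1\le2n$ levels $t$. Since $\alpha^2=4BH^2\iota/n$, inequality (7) and a union bound show that, with probability at least $1-\delta/2$, every test satisfies
$$\max\{|\hat L-L|,\ |\hat N-N|\}\le\tfrac32\alpha\sqrt N+\tfrac14\alpha^2.$$

This gives $\sqrt{\hat N}\le\sqrt N+\alpha$. It also gives $\sqrt N\le\sqrt{\hat N}+2\alpha$, because $\sqrt N\ge2\alpha$ implies $\hat N\ge N-2\alpha\sqrt N\ge(\sqrt N-2\alpha)^2$.

For $f=q$, condition (6) gives $L\ge0$. Hence
$$\hat L\ge-\tfrac32\alpha\big(\sqrt{\hat N}+2\alpha\big)-\tfrac14\alpha^2\ge-2\alpha\sqrt{\hat N}-4\alpha^2,$$
so $q\in\mathcal G$. For any $f\in\mathcal G$,
$$L\ge-2\alpha(\sqrt N+\alpha)-4\alpha^2-\tfrac32\alpha\sqrt N-\tfrac14\alpha^2\ge-4\alpha\sqrt N-7\alpha^2.\qquad\square$$

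**Lemma 2 (Survivors rarely underestimate).** Suppose that $w\in\mathcal W$ is $(\kappa,\lambda)$-closed for $\pi_q$. On the event of Lemma 1, for all $f\in\mathcal G$ and $h\in[H]$,
$$\big\|\big(V_q-f_h(\cdot,\pi_q)-\sigma-2H\zeta\big)_+\big\|_h\le6\Lambda\alpha.$$

*Proof.* Let $s=\alpha\lceil6\kappa\Lambda+2\zeta/\alpha\rceil$ and $t_h=(H-h)s$, so that $t_h\le\sigma+2H\zeta$. Define
$$e_h(x)=V_q(x)-f_h(x,\pi_q(x)),\qquad u_h=(e_h-t_h)_+,\qquad U_h=\|u_h\|_h,$$
with $e_H=u_H=0$ and $U_H=0$. We prove by backward induction that $U_h\le\lambda U_{h+1}+6\alpha$. This implies $U_h\le6\Lambda\alpha$, and hence the lemma.

Fix $h$, and assume the recursion at all later layers, so that $U_{h+1}\le6\Lambda\alpha$. If $t_h>H$, then $U_h=0$. Otherwise, consider the test of $f$ with index $(q,w,h,t_h)$, for which $N=U_h^2$.

At layer $h+1$ we have $V_q-V_f\le e_{h+1}\le t_{h+1}+u_{h+1}$. By (6), whenever $\nu_h(x)>0$,
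$$(f_h-\mathcal T_hf_{h+1})(x,\pi_q(x))+\zeta\ \le\ -e_h(x)+2\zeta+t_{h+1}+(K_hu_{h+1})(x).$$
Multiply by $\nu_h(x)u_h(x)$ and sum over $x$. Since $u_he_h=u_h^2+t_hu_h$, this gives
$$L\le-U_h^2+\sum_x\nu_h(x)\,u_h(x)\big((K_hu_{h+1})(x)-(s-2\zeta)\big).$$

Now $s-2\zeta\ge6\kappa\Lambda\alpha\ge\kappa U_{h+1}$. By Cauchy–Schwarz and (2), the sum is at most $\lambda U_hU_{h+1}$. For $h=H-1$ the same bound holds because $u_H=0$. Lemma 1 therefore gives
$$U_h^2\le\lambda U_hU_{h+1}+4\alpha U_h+7\alpha^2.$$
If $U_h\ge4\alpha$, dividing by $U_h$ proves the recursion. If $U_h<4\alpha$, the recursion is immediate. $\square$

**Lemma 3 (Pooling).** Let $\tau\le H$. Fix a set $\mathcal G\subseteq\mathcal F$ containing $q$, measures $\nu_h(x)\le B\mu_h(x)$, and numbers $t,U\ge0$, all independent of $\mathcal D'$. Suppose that $\|(V_q-f_h(\cdot,\pi_q)-t)_+\|_h\le U$ for all $f\in\mathcal G$ and $h$. Then, with probability at least $1-\delta/2$, for every $h$,
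$$\sum_x\nu_h(x)\,\mathbb E_{a\sim\hat\pi(\cdot\mid x)}\big(V_q(x)-q_h(x,a)-t\big)_+\le\frac{U^2}{4\tau}+4B\Big(\tau+\frac{H\iota}n\Big).$$

*Proof.* As a function of $m$, the left side of (1) is continuous. It is zero up to some point, and then strictly increasing and unbounded. So $m_p$ is well defined, $m_p\le H+\tau$, and $0\le\ell_p\le2H$.

*The pooled value is not too low.* Fix $p$ and $x$. Let $y=V_q(x)-t$ and $m=m_p(x,\pi_q(x))$. If $y>m$, then for every real $c$,
$$(y-c)_+^2\ge4(y-m)(m-c)_+.$$
For $c<m$ this is the AM–GM inequality, and otherwise the right side is zero. Take $c=f_h(x,\pi_q(x))$ and average over $f\sim p$. By (1),
$$(y-m)_+\le\frac1{4\tau}\sum_fp(f)\big(y-f_h(x,\pi_q(x))\big)_+^2,$$
and this also holds trivially if $y\le m$.

Since $m_p(x,a_p(x))\ge m$, we have $(y-q_h(x,a_p(x)))_+\le(y-m)_+ +\ell_p(q;x)$. Summing against $\nu_h$ gives, for every $p$,
$$\sum_x\nu_h(x)\big(V_q(x)-q_h(x,a_p(x))-t\big)_+\le\frac{U^2}{4\tau}+B\,\mathbb E_{x\sim\mu_h}\ell_p(q;x).\tag{8}$$

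*The pooled value is not too high.* Fix $h$, and let $Y_i=\ell_{p_{h,i}}(q;x^{(i)})/(2H)\in[0,1]$. By (1), the normalizing constant of each update is exactly $1+\tau/(2H)$. Since $p_{h,n+1}(q)\le1$,
$$\prod_{i=1}^n(1+Y_i)\le|\mathcal F|\Big(1+\frac\tau{2H}\Big)^n.$$
Using $\log(1+Y_i)\ge Y_i/2$, we get $\sum_iY_i\le n\tau/H+2\log|\mathcal F|$.

Let $\bar Y_i=\mathbb E_{x\sim\mu_h}\ell_{p_{h,i}}(q;x)/(2H)$, the conditional mean of $Y_i$ given the earlier states. Because $e^{-Y_i}\le1-Y_i/2$, the process $\exp\sum_{i\le k}(\bar Y_i/2-Y_i)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/(2H)$,
$$\sum_i\bar Y_i\le2\sum_iY_i+2\log\frac{2H}\delta\le\frac{2n\tau}H+2\iota.$$
Thus $\frac1n\sum_i\mathbb E_{x\sim\mu_h}\ell_{p_{h,i}}(q;x)\le4\tau+4H\iota/n$. Average (8) over $p=p_{h,1},\dots,p_{h,n}$, and take a union bound over $h$. $\square$

**Lemma 4 (Imitation; cf. Ross and Bagnell, 2010).** Let $\pi$ be deterministic and let $\pi'$ be a Markov policy. Along a trajectory of $\pi$, draw an action from $\pi'$ at each state. Let $\eta$ be the probability that some drawn action differs from that of $\pi$. Then
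$$v^\pi-v^{\pi'}\le H\eta\le H\sum_h\mathbb E_{x\sim d_h^\pi}\big[1-\pi'(\pi(x)\mid x)\big].$$

*Proof.* Couple the two policies until their first disagreement. Their returns coincide if they never disagree, and differ by at most $H$ otherwise. The second inequality is a union bound. $\square$

### A.2 Proof of Theorems 1, 2 and 4

Let $w$ be the closed weight for $\pi_q$, and let $t=\sigma+2H\zeta$. We claim that, with probability at least $1-\delta$, for all $h$,
$$\sum_x\nu_h(x)\,\mathbb E_{a\sim\hat\pi(\cdot\mid x)}\big(V_q(x)-q_h(x,a)-t\big)_+\le26B\Lambda\varepsilon_n.\tag{9}$$

If $\tau=3\Lambda\varepsilon_n>H$, the claim holds because the left side is at most $BH$. Otherwise, condition on a dataset $\mathcal D$ in the event of Lemma 1. By Lemma 2, we may apply Lemma 3 with $U=6\Lambda\alpha=12\Lambda\sqrt B\varepsilon_n$. Its bound is
$$12B\Lambda\varepsilon_n+12B\Lambda\varepsilon_n+4B\varepsilon_n^2/H\le26B\Lambda\varepsilon_n,$$
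where we used $\varepsilon_n\le H/3$. This proves (9). Taking $q=Q^*$ and $\zeta=0$ proves Theorem 1.

Now let $\gamma\ge2t$. If $\mathrm{gap}(q;x)\ge\gamma$ and $a\ne\pi_q(x)$, the positive part in (9) is at least $\gamma/2$. Since $d_h^{\pi_q}\le C\nu_h$, Lemma 4 gives
$$v^{\pi_q}-v^{\hat\pi}\le H\sum_hd_h^{\pi_q}\big(\{x:\mathrm{gap}(q;x)<\gamma\}\big)+\frac{52CB\Lambda H^2\varepsilon_n}{\gamma}.$$
For $q=Q^*$ and $\zeta=0$, this is (5).

The second term in (4) ensures that $\sigma\le\Delta/4$, and by hypothesis $2H\zeta\le\Delta/4$. We may therefore take $\gamma=\Delta$, which makes the sum vanish. The first term in (4) bounds the remainder by $\varepsilon$. This proves Theorems 2 and 4. $\square$

### A.3 Proof of Proposition 1

(a) Here $\nu_h=d_h^*$. By Jensen's inequality, $\|K_h\phi\|_h^2\le\mathbb E_{d_h^*}[K_h(\phi^2)]=\|\phi\|_{h+1}^2$. Applying this bound to centered $\phi$ shows that $\rho=1$ always qualifies in (b).

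(b) Here $d_h^*\le\nu_h\le Md_h^*$. Let $\bar\phi=\mathbb E_{d^*_{h+1}}\phi=\mathbb E_{d_h^*}K_h\phi$. Then $\bar\phi\le\|\phi\|_{h+1}$, so
$$\big\|(K_h\phi-\|\phi\|_{h+1})_+\big\|_h^2\le M\,\mathrm{Var}_{d_h^*}(K_h\phi)\le M\rho^2\|\phi\|_{h+1}^2.$$

(c) If $\nu_h(x)>0$, then (3) gives $(K_h\phi)(x)^2\le K_h(\phi^2)(x)\le C\|\phi\|_{h+1}^2$. This is (2) with $\kappa=\sqrt C$ and $\lambda=0$. The bound $d_h^*\le C\nu_h$ holds at $h=0$ by assumption. If it holds at $h$, then $d_h^*$ is supported where (3) applies, and averaging (3) over $d_h^*$ gives it at $h+1$. $\square$

## B Proof of Theorem 5

By Proposition 1(c), Lemma 2 applies with $q=Q^*$, $\Lambda=1$ and $\sigma\le7H\sqrt C\alpha$. The sample size ensures that $\sigma\le\Delta/4$. Let
$$\beta=\frac{576\alpha^2}{\Delta^2}=\frac{2304H^2\iota}{n\Delta^2}\ge\frac{2304\,\iota}{n},$$
and let $z_h$ be the expectation of $\hat z_h$. By (7) and a union bound, with probability at least $1-\delta/2$,
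$$|\hat z_h(f,g)-z_h(f,g)|\le\tfrac12z_h(f,g)+\frac{4\iota}{3n}\qquad\text{for all }f,g\in\mathcal F,\ h\in[H].\tag{10}$$
We work on this event and that of Lemma 1.

*The score of $Q^*$ is small.* Fix $g\in\mathcal G$ and $x\in Z_h(Q^*,g)$. Then
$$2e_{Q^*,g}(x)\ge e_{Q^*,g}(x)+e_{g,Q^*}(x)=\big[V^*(x)-Q_h^*(x,\pi_g(x))\big]+\big[V_g(x)-g_h(x,\pi^*(x))\big]\ge\Delta.$$
Hence $e_{Q^*,g}(x)-\sigma\ge\Delta/4$, and Lemma 2 gives
$$\nu_h\big(Z_h(Q^*,g)\big)\le\frac{(6\alpha)^2}{(\Delta/4)^2}=\beta.\tag{11}$$
Pushforward coverage now yields $z_h(Q^*,g)\le C\beta$ for every $h$, including $h=0$. By (10), $\sum_h\hat z_h(Q^*,g)\le2HC\beta$.

Since $Q^*\in\mathcal G$ and $\hat f$ minimizes the score, $\sum_h\hat z_h(\hat f,Q^*)\le2HC\beta$. Applying (10) again gives
$$\sum_hz_h(\hat f,Q^*)\le5HC\beta.\tag{12}$$

*The first disagreement is unlikely.* Run $\pi^*$, and suppose that $\pi_{\hat f}$ first disagrees with it at layer $h$. Then $x_h\in Z_h(Q^*,\hat f)\cup Z_h(\hat f,Q^*)$.

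By (11) and $d_h^*\le C\nu_h$, the first set is reached with probability at most $C\beta$. For the second set, if $h\ge1$, the two policies agree at $x_{h-1}$. The probability of this case is therefore at most
$$\sum_xd^*_{h-1}(x)\,\mathbf 1\{\pi_{\hat f}(x)=\pi^*(x)\}\,P_{h-1}\big(Z_h(\hat f,Q^*)\mid x,\pi^*(x)\big)\le C\,z_h(\hat f,Q^*).$$
For $h=0$ the same bound is immediate.

Summing over $h$ and using (12), the probability of any disagreement is at most $6HC^2\beta$. By Lemma 4,
$$v^*-v^{\pi_{\hat f}}\le6H^2C^2\beta=\frac{13824\,C^2H^4\iota}{n\Delta^2}\le\varepsilon.\qquad\square$$

## C Proof of Lower Bounds

Both constructions have a set $\mathcal Y$ of $64n^2$ states in one layer, with a hidden subset $S$. In each, $Q^*$ is constant on $\mathcal Y$ and does not depend on which subset of the given size is chosen. We draw $S$ uniformly, which is equivalent to fixing it and relabeling $\mathcal Y$ by a uniformly random permutation.

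States have one action and reward zero unless we say otherwise. The states $o_h$ satisfy $o_h\to o_{h+1}$. The *erased* dataset replaces every state of $\mathcal Y$ by one common symbol.

### C.1 A Helper Lemma

**Lemma 5 (Hidden labels).** Consider two laws for a dataset of independent tuples. Under each, suppose that at most $2n$ tuples can contain a state of $\mathcal Y$, that each contains at most one, and that a given state of $\mathcal Y$ appears in a given tuple with probability at most $4/|\mathcal Y|$. If the erased laws are within total variation distance $1/4$, then the randomly relabeled laws are within $1/2$.

*Proof.* Some state of $\mathcal Y$ is repeated with probability at most $\binom{2n}2\cdot4/|\mathcal Y|\le1/8$. Given any dataset without repeats, its relabeled states form a uniformly random sequence of distinct elements. So each relabeled law is within $1/8$ of the law obtained by filling the erased dataset with such a sequence. Filling cannot increase total variation distance, so the total is at most $1/8+1/4+1/8$. $\square$

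Under a uniform prior on two such laws, every test therefore errs with probability at least $1/4$.

### C.2 Proof of Theorem 3

*Construction.* The two hypotheses are
$$\big(|S|/|\mathcal Y|,\ v,\ b,\ R\big)=\big(\tfrac12,\tfrac14,\tfrac34,\tfrac13\big)\quad\text{or}\quad\big(\tfrac14,\tfrac12,\tfrac12,1\big).$$

- At $x_0$, action *stop* pays $3/8$ and leads to $o_1$. Action *go* leads to a uniform state of $S\subset\mathcal Y\subset\mathcal X_1$.
- A state of $S$ pays $\mathrm{Bernoulli}(v)$ and leads to $o_2$.
- A state of $\mathcal Y\setminus S$ leads to $c_2$ with probability $b$, and to $o_2$ otherwise.
- The chain continues as $c_h\to c_{h+1}$, and $c_{H-1}$ pays $R$.

The distribution $\mu_0$ is uniform on the two actions. The distribution $\mu_1$ puts mass $1/2$ uniformly on $\mathcal Y$ and $1/2$ on $o_1$. For $h\ge2$, we set $\mu_h(c_h)=\lambda^{-2(h-2)}/2$ and put the rest on $o_h$.

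*Assumptions.* Under both hypotheses $bR=v$, so $Q^*=v$ on $\mathcal Y$. Two functions therefore realize the whole family. The optimal action at $x_0$ differs between the hypotheses, with gap $1/8$. No policy reaches the states $c_h$, and $d_h^*\le8\nu_h$.

At layers $0$ and $1$, inequality (3) holds with $C=8$, which gives (2) with $\kappa=\sqrt8$. For $h\ge2$, we have $(K_h\phi)(o_h)\le\sqrt2\|\phi\|_{h+1}$ and
$$\mu_h(c_h)\,(K_h\phi)(c_h)^2=\lambda^2\mu_{h+1}(c_{h+1})\,\phi(c_{h+1})^2\le\lambda^2\|\phi\|_{h+1}^2.$$
So the constant weight is $(\sqrt8,\lambda)$-closed.

*Indistinguishability.* Under either hypothesis, a tuple starting in $\mathcal Y$ has $(r,x')$ equal to $(1,o_2)$, $(0,c_2)$ or $(0,o_2)$, with probabilities $1/8$, $3/8$ and $1/2$. The erased laws thus differ only in the reward at $c_{H-1}$. This reward is observed with probability at most $n\lambda^{-2(H-3)}/2\le1/4$.

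By Lemma 5, the learned policy takes the wrong action at $x_0$ with probability at least $1/4$ on average over the family. Each such error costs $1/8$. $\square$

### C.3 Proof of Theorem 6

*Construction.* Let $p=8\varepsilon$ and $|S|=|\mathcal Y|/2$, with $\mathcal Y\subset\mathcal X_2$. Draw $i,j\in\{1,2\}$ independently and uniformly.

- The state $x_0$ leads to $y$ with probability $p$, and to $o_1$ otherwise.
- At $y$, action $i$ pays $\mathrm{Bernoulli}(\frac12+\Delta)$ and leads to a uniform state of $S$. The other action pays $\mathrm{Bernoulli}(\frac12)$ and leads to a uniform state of $\mathcal Y\setminus S$.
- States of $S$ lead to $c^+$, which pays $1$.
- States of $\mathcal Y\setminus S$ lead to $c^-$, where action $j$ pays $1$ and the other action pays $0$.

The distribution $\mu_1$ puts mass $p/C$ on each action at $y$, and the rest on $o_1$. The distribution $\mu_2$ puts mass $1/2$ uniformly on $S$ and $1/2$ on $o_2$. The distribution $\mu_3$ is uniform on $\{c^+,o_3\}$.

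*Assumptions.* We have $Q^*=1$ on $\mathcal Y$, so $Q^*$ depends only on $(i,j)$. Its gap is $\Delta$. Inequality (3) holds at layer $0$ because $\mu_1(y,i)=p/C$ and $\mu_1(o_1)\ge1-p$. At the later layers it holds with constant $2\le C$.

*Indistinguishability.* The erased laws for $i=1$ and $i=2$ differ only in the rewards at $y$. Using $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, their KL divergence is at most
$$\frac{np}C\Big(4+\frac{16}3\Big)\Delta^2\le\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. By Lemma 5, the learned policy takes the wrong action at $y$ with probability at least $1/4$.

A wrong action leads to $c^-$. The data, $i$ and $S$ are jointly independent of $j$, so the policy loses $1/2$ there in expectation. Its expected suboptimality, averaged over the family, is at least $p\cdot\frac14\cdot\frac12=\varepsilon$. $\square$
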